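\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dimFS}{\mathrm{dim}_{FS}}
\newcommand{\DimFS}{\mathrm{Dim}_{FS}}
\newcommand{\adv}{\mathrm{adv}}

\title{Finite-State Relative Dimension, selection rules of bounded degree
  and a converse to Agafonov's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule reads a sequence over $\Z/q\Z$ from left to right, skips or guesses
each digit before seeing it, and outputs the errors of its guesses. We study
rules whose decisions are polynomials of bounded degree in the earlier digits,
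with arbitrary dependence on the position. We prove that such a rule has no
advantage over chance on any normal sequence if and only if its decisions have
finite-state relative strong dimension zero given the input, for every input
or, equivalently, for almost every input. Among rules of bounded degree that
select a set of positive lower density on every normal sequence, this
characterizes those that preserve normality. The case of degree zero contains
the Kamae--Weiss theorem. The characterization holds relative to any oracle.
Over the binary alphabet, both directions fail if the degree may tend to
infinity, however slowly.

For prime $q$ we deduce an exact converse to Agafonov's theorem: a rule of
bounded degree that ignores leading zeros preserves normality if and only if it
is computed by a finite automaton.
\end{abstract}

\section{Introduction}

The finite-state dimension of Dai, Lathrop, Lutz and Mayordomo \cite{DLLM} is
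the rate at which a sequence carries information when the observer is a finite
automaton. It equals $1$ exactly for the normal sequences \cite{SS,BHV}.
Nandakumar, Pulari and Akhil S \cite{NPA} gave the observer an oracle, and
expressed the resulting \emph{finite-state relative dimension} by conditional
block entropies. They used it to strengthen Wall's theorem \cite{Wall} that
arithmetic progressions select normal subsequences from normal sequences.

Wall's theorem is the first answer to a larger question: which ways of
selecting and altering digits preserve normality? For operations that do not
look at the sequence, the answer is classical. Weiss \cite{Weiss} and Kamae
\cite{Kamae} proved that a fixed set of positions of positive lower density
preserves normality if and only if it is deterministic, that is, has
finite-state strong dimension zero. Rauzy \cite{Rauzy} found the same condition
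for adding a fixed real number. See \cite{BDV,BD} for extensions. For rules
that look at the earlier digits, Agafonov \cite{Agafonov} proved that finite
automata preserve normality, and Kamae and Weiss \cite{KW} gave a more general
sufficient condition (see also \cite{WK}). Merkle and Reimann \cite{MR} showed
that a one-counter automaton can destroy normality.

In this work we show that relative dimension decides the question for all
adaptive rules of \emph{bounded degree}. The decision of such a rule at
position $n$ is a polynomial of degree at most $d$ in the first $n$ digits.
The polynomials at different positions may be unrelated, they may involve all
earlier digits, and they need not be computable. Over a prime alphabet the
class contains every rule that, at each position, adaptively inspects a bounded
number of earlier digits or of linear forms in them.

Theorem \ref{thm:main} says that a rule of bounded degree has no advantage in
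guessing the digits of normal sequences if and only if its sequence of
decisions has strong dimension zero relative to the input. It is enough to test
this condition on a random input, and it then holds on every input. The
condition is necessary for preserving normality. It is sufficient provided that
the selected positions have positive lower density, as in the Kamae--Weiss
theorem. In degree zero we recover that theorem and the carry-free form of
Rauzy's. We know of no earlier characterization in any positive degree.

The theorem is quantitative and holds relative to an oracle. It implies that a
rule of bounded degree which never skips, and which preserves normality, must
preserve the finite-state dimension of \emph{every} sequence. It also
determines when normality relative to one oracle implies normality relative to
another.

We then consider rules that ignore leading zeros, and so have no clock. Theorem
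\ref{thm:agafonov} says that, over a prime alphabet, such a rule of bounded
degree preserves normality only if a finite automaton computes it. In this
class Agafonov's examples are therefore the only ones. Finally, Theorem
\ref{thm:sharp} shows that the bound on the degree in Theorem \ref{thm:main}
cannot be replaced by any function tending to infinity.

The main difficulty is adaptivity. Following Kamae's idea, one wants to tilt a
random sequence towards the unpredictable part of the decisions while keeping
it normal. But tilting the input changes the decisions, and the rule may become
predictable on exactly the sequences so produced. We exclude this with the
random self-reduction of polynomials along cubes \cite{BF,AKKLR}. The point is
that the other vertices of a cube through a given sequence can all be made to
follow the tilted law, which is a source of the kind studied by Santha and
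Vazirani \cite{SV}. Predictability under that law then spreads to every input.
Theorem \ref{thm:agafonov} needs a second argument, which turns zero entropy
into an algebraic dependence between successive decisions. Its last two steps
adapt Sontag's realization theory of polynomial response maps \cite{Sontag}.

\section{Preliminaries}

Throughout, $q\ge2$ and $\Sigma=\Z/q\Z$. We write $[n]=\{0,\dots,n-1\}$. The
digits of a sequence are $X[0],X[1],\dots$, the word $X[i]\cdots X[j-1]$ is
$X[i:j]$, and $X[:n]=X[0:n]$. A tuple of sequences is treated as one sequence
over the product alphabet. All alphabets are finite, logarithms are binary, and
``almost every'' refers to the uniform measure unless another is named.

Let $X\in A^\infty$ and let $Y$ be any sequence. Choose uniformly one of the
aligned blocks $[i\ell,(i+1)\ell)$ contained in $[N]$. We denote by
$H_\ell(X[:N]\mid Y[:N])$ the conditional entropy of $X$ on this block given
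$Y$ on this block, divided by $\ell\log|A|$. By \cite[Section 4]{NPA}, the
relative dimension and relative strong dimension are
\begin{align*}
\dimFS^Y(X)&=\lim_{\ell\to\infty}\liminf_{N\to\infty}H_\ell(X[:N]\mid Y[:N]),\\
\DimFS^Y(X)&=\lim_{\ell\to\infty}\limsup_{N\to\infty}H_\ell(X[:N]\mid Y[:N]),
\end{align*}
and both limits over $\ell$ are also infima. A constant oracle is omitted from
the notation. We call $X$ \emph{normal relative to} $Y$ if $\dimFS^Y(X)=1$. For
constant $Y$ this is Borel normality. By subadditivity of entropy, a letterwise
function of $Y$ and of finitely many sequences of strong dimension zero
relative to $Y$ again has strong dimension zero relative to $Y$.

A \emph{limit law} of $X$ is a stationary process $(X_i)_{i\in\Z}$ whose word
probabilities are the limits of the sliding word frequencies in $X[:N_j]$, for
some $N_j\to\infty$. Subscripts, as in $X_0$, $X_{<0}$ and $X_\Z$, refer to
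coordinates of this process. By compactness, a limit law of $X$ extends to a
limit law of any tuple containing $X$. The conditional entropy rate of a
stationary pair is
\[
h(X\mid Y)=\lim_{\ell\to\infty}\tfrac1\ell H(X_{[\ell]}\mid Y_{[\ell]})
 =H(X_0\mid X_{<0},Y_\Z).
\]
It obeys the chain rule $h(X,X'\mid Y)=h(X\mid Y)+h(X'\mid X,Y)$; see
\cite{Dow}. The next lemma is the conditional form of a known description of
finite-state dimension \cite{LNP}.

\begin{lemma}\label{lem:limit}
For $X\in A^\infty$, the numbers $\dimFS^Y(X)$ and $\DimFS^Y(X)$ are the
infimum and the supremum of $h(X\mid Y)/\log|A|$ over the limit laws of $(X,Y)$.
\end{lemma}
\begin{proof}
Let $a_\ell(N)=H_\ell(X[:N]\mid Y[:N])$, and let $b_\ell(N)$ be the same
quantity for sliding windows. For $\ell\le m$, as $N\to\infty$,
\begin{equation}\label{eq:slide}
b_m(N)\le a_\ell(N)+O(\ell/m)+o(1),\qquad
a_m(N)\le b_\ell(N)+O(\ell/m)+o(1).
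\end{equation}
For the first inequality, reveal the position of the window modulo $\ell$, and
cut the window into aligned $\ell$-blocks and fewer than $2\ell$ other digits.
For the second, cut an aligned $m$-block into $\ell$-windows at each of the
$\ell$ offsets, average over the offsets, and use concavity of conditional
entropy.

For a limit law $\lambda$ along $(N_j)$ put
$b_\ell(\lambda)=\lim_j b_\ell(N_j)$ and
$b(\lambda)=\lim_\ell b_\ell(\lambda)=h(X\mid Y)/\log|A|$. The first inequality
gives $b(\lambda)\le\liminf_j a_\ell(N_j)$ for every $\ell$. Hence
$\inf b\le\dimFS^Y(X)$ and $\sup b\le\DimFS^Y(X)$. The second gives
$\dimFS^Y(X)\le b_\ell(\lambda)$ and
$\DimFS^Y(X)\le\max_\lambda b_\ell(\lambda)$. Finally, the continuous functions
$b_{2^i}$ decrease to $b$ on the compact set of limit laws, so their maxima
converge to $\sup b$.
\end{proof}

\section{Rules of bounded degree}

\begin{definition}
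A \emph{rule} is a function $R:\Sigma^*\to\Sigma\cup\{\bot\}$. Its
\emph{decision sequence} on $X\in\Sigma^\infty$ is given by $R(X)[n]=R(X[:n])$.
Position $n$ is \emph{selected} if $R(X)[n]\ne\bot$. The \emph{output} of $R$
on $X$ lists the digits $X[n]-R(X)[n]$ at the selected positions, in order. The
rule \emph{preserves normality} if its output on every normal sequence is
finite or normal.
\end{definition}

The decision $\bot$ skips the next digit, and a decision $a\in\Sigma$ guesses
that the digit is $a$. Rules with values in $\{0,\bot\}$ are the usual prefix
selection rules. Rules that never skip define bijections of $\Sigma^\infty$.
For $q=2$ these are all the automorphisms of the rooted binary tree.

The \emph{payoff} of a decision against the digit $b$ is
$\varphi_a(b)=\mathbf 1[b=a]-1/q$ for $a\in\Sigma$, and $\varphi_\bot(b)=0$.

\begin{definition}
The \emph{advantage} of $R$ on $X$ is
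\[
\adv(R,X)=\limsup_{N\to\infty}\frac1N\Big|\sum_{n<N}\varphi_{R(X)[n]}(X[n])\Big|.
\]
Let $y_N$ be the output produced from $X[:N]$. We say that $R$ is
\emph{unbiased} on $X$ if every word $v$ occurs $q^{-|v|}|y_N|+o(N)$ times in
$y_N$.
\end{definition}

If the output is finite or normal, then $R$ is unbiased on $X$. If $R$ is
unbiased on $X$ and the selected positions have positive lower density, then
the output is normal. Taking $v=0$ shows that an unbiased rule has advantage
zero.

\begin{definition}
Encode the decision $\bot$ as $(0,0)\in\Sigma^2$ and the decision $a$ as
$(1,a)$. A rule has \emph{degree at most $d$} if, for every $n$, both
coordinates of its restriction to $\Sigma^n$ are polynomials over $\Z/q\Z$ of
total degree at most $d$.
\end{definition}

For prime $q$, the indicator of a linear equation $L(x)=a$ is
$1-(L(x)-a)^{q-1}$. A rule that adaptively evaluates at most $t$ linear forms
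before each decision thus has degree at most $t(q-1)$.

For the rest of this section and the next, $R$ has degree at most $d$. We put
\[
k=2^{d+1}-1,
\]
and $S$ ranges over the $k$ nonempty subsets of $[d+1]$. For
$g\in\Sigma^{d+1}$ let $g^S$ be the sum of the coordinates of $g$ indexed by
$S$. For a sequence $G$ over $\Sigma^{d+1}$, define $G^S$ letterwise.

\begin{lemma}\label{lem:cube}
For all $Z$ and $G$, the sequence $R(Z)$ is a fixed letterwise function of the
$k$ sequences $R(Z+G^S)$.
\end{lemma}
\begin{proof}
Differences of order $d+1$ annihilate polynomials of degree at most $d$. In the
encoding above this reads $R(Z)[n]=\sum_S(-1)^{|S|+1}R(Z+G^S)[n]$.
\end{proof}

\section{Advantage and finite-state relative dimension}

Fix an oracle $W$. We bound the relative dimension of the decisions and the
advantage of the rule in terms of each other.

\subsection{Upper bounding dimension using advantage}

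The \emph{context of order $\ell$} at position $n$ is the pair
$(X[n-\ell:n],\,W[n-\ell:n+\ell+1])$, where negative positions hold a fixed
letter. Let $K_\ell$ be the number of possible contexts of order $\ell$. A
\emph{schedule} is a sequence $0=N_0<N_1<\cdots$ such that
$K_1+\dots+K_{\ell+1}=o(N_\ell)$. The interval $[N_{\ell-1},N_\ell)$ is
\emph{stage $\ell$}.

Write $C=R(X)$. We forecast that the rule will repeat what it last did in the
present context. Precisely, for $n$ in stage $\ell$, let $\widehat C[n]=C[n']$,
where $n'<n$ is the last position of this stage with the same context of order
$\ell$ as $n$. If there is none, let $\widehat C[n]=\bot$. There is a
\emph{miss} at $n$ if $\widehat C[n]\ne C[n]$. The function
\[
\varepsilon_n=\frac1k\big(\varphi_{C[n]}-\varphi_{\widehat C[n]}\big)
\]
on $\Sigma$ is determined by $X[:n]$, has mean zero, is bounded by $1/k$ in
absolute value, and vanishes unless there is a miss. Define a probability
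measure $\mu$ on $\Sigma^\infty$ by
\begin{equation}\label{eq:mu}
\mu\big(X[n]=b\mid X[:n]\big)=\frac{1+\varepsilon_n(b)}q .
\end{equation}
Let $\delta_\ell$ be the $\mu$-expected fraction of misses in $[N_\ell]$, and
let $\delta=\limsup_\ell\delta_\ell$.

\begin{lemma}\label{lem:source}
For every schedule there is a sequence $X$, normal relative to $W$, with
$\adv(R,X)\ge\delta/(4qk)$.
\end{lemma}
\begin{proof}
Along the successive occurrences of one context of order $\ell$ in stage
$\ell$, the sum of $\varepsilon_n(b)$ telescopes, and has absolute value at
most $1$. Fix a context $\kappa$ of order $j$. For $\ell\ge j$, the context of
order $\ell$ determines the context of order $j$. So if
$N_{\ell-1}<N\le N_\ell$, the sum of $\varepsilon_n(b)$ over the occurrences
$n<N$ of $\kappa$ is at most $N_{j-1}+K_j+\dots+K_\ell=o(N)$ in absolute value.
By the strong law for bounded martingale differences, $\mu$-almost surely
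\[
\sum_{n<N,\ \kappa\text{ occurs at }n}\big(\mathbf 1[X[n]=b]-1/q\big)=o(N)
\]
for all $\kappa$ and $b$. Then $H(X_0\mid X_{<0},W_\Z)=\log q$ in every limit
law of $(X,W)$. By Lemma \ref{lem:limit}, $X$ is $\mu$-almost surely normal
relative to $W$.

Use the inner product $\langle f,f'\rangle=q^{-1}\sum_bf(b)f'(b)$. The expected
payoff at $n$, given $X[:n]$, is
\[
\langle\varphi_{C[n]},\varepsilon_n\rangle
=\frac1{2k}\big\|\varphi_{C[n]}-\varphi_{\widehat C[n]}\big\|^2
+\frac1{2k}\Big(\|\varphi_{C[n]}\|^2-\|\varphi_{\widehat C[n]}\|^2\Big).
\]
The second term telescopes along each context in each stage, starting from
$\varphi_\bot=0$, so its sum over $n<N$ is nonnegative. For distinct
$a,a'\in\Sigma$ we have $\|\varphi_a-\varphi_{a'}\|^2=2/q$ and
$\|\varphi_a\|^2=(q-1)/q^2\ge1/(2q)$. The first term is therefore at least
$1/(4qk)$ at each miss. Hence the expected average payoff over $[N_\ell]$ is at
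least $\delta_\ell/(4qk)$. Payoffs are bounded, so Fatou's lemma gives
$\E_\mu\,\adv(R,X)\ge\delta/(4qk)$, and the lemma follows.
\end{proof}

It remains to show that misses are frequent. For this we surround a given
sequence by samples from $\mu$.

\begin{lemma}\label{lem:coupling}
For every schedule and every $Z\in\Sigma^\infty$ there is a random sequence $G$
over $\Sigma^{d+1}$ such that each $X^S=Z+G^S$ has law $\mu$, and for every
$\ell$,
\begin{equation}\label{eq:deficit}
\frac1{N_\ell}\sum_{n<N_\ell}\Big((d+1)\log q-H\big(G[n]\mid G[:n]\big)\Big)
\le k\delta_\ell .
\end{equation}
\end{lemma}
\begin{proof}
The prefix $G[:n]$ determines each $X^S[:n]$, and hence the function
$\varepsilon^S_n$ that \eqref{eq:mu} attaches to it. Given $G[:n]$, draw $G[n]$
with density
\[
g\longmapsto 1+\sum_S\varepsilon^S_n\big(Z[n]+g^S\big)
\]
with respect to the uniform law on $\Sigma^{d+1}$. This function has mean $1$
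and takes values in $[0,2]$.

For uniform $g$ the sums $g^S$ are uniform and pairwise independent, since of
two distinct sets one has an element that the other lacks. Hence, given
$G[:n]$, the digit $X^S[n]$ has law $(1+\varepsilon^S_n)/q$. This law depends
only on $X^S[:n]$, so $X^S$ has law $\mu$.

If no $X^S$ has a miss at $n$, the conditional law of $G[n]$ is uniform.
Otherwise its density is at most $2$, so its entropy is within one bit of the
maximum. A union bound over $S$ gives \eqref{eq:deficit}.
\end{proof}

\begin{lemma}\label{lem:necessity}
Let $Z\in\Sigma^\infty$ and $\rho=\DimFS^{Z,W}(R(Z))$. There is a sequence $X$,
normal relative to $W$, with $\adv(R,X)\ge\rho^2/(36qk^3)$.
\end{lemma}
\begin{proof}
For an interval $B$ inside stage $\ell$, the \emph{boundary data} of an input
consist of the following:
\begin{itemize}
\item the table giving, at the start of $B$, the forecast for each context of
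order $\ell$;
\item the $\ell$ input digits before $B$, and the $\ell$ letters of $W$ on each
side of $B$.
\end{itemize}
They take at most $\Theta_\ell$ values, where $\Theta_\ell$ depends only on
$\ell$ and the alphabets. Choose an integer $m_\ell\ge\ell\log\Theta_\ell$.
Then choose inductively a multiple $N_\ell$ of $m_\ell$ such that
\[
N_\ell\ge\ell\,(N_{\ell-1}+m_\ell+K_1+\dots+K_{\ell+1}),\qquad
H_{m_\ell}\big(R(Z)[:N_\ell]\mid (Z,W)[:N_\ell]\big)\ge\rho-1/\ell .
\]
This is possible because $\rho$ is an infimum over block lengths of upper
limits. Take $G$ from Lemma \ref{lem:coupling} for this schedule.

Fix $\ell$ and put $m=m_\ell$. Let $B$ be a uniformly chosen aligned $m$-block
in $[N_\ell]$, independent of $G$. Write $G[B]$ for the word that $G$ spells on
$B$, and let $U=(Z,W)[B]$ and $V=R(Z)[B]$. Then
\begin{equation}\label{eq:split}
(\rho-1/\ell)\,m\log(q+1)\le H(V\mid U)=I(V;G[B]\mid U)+H(V\mid U,G[B]).
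\end{equation}
Since $U$ and $V$ are functions of $B$, the chain rule and \eqref{eq:deficit}
give
\begin{equation}\label{eq:first}
I(V;G[B]\mid U)\le I(B;G[B])\le m(d+1)\log q-H(G[B]\mid B)\le mk\delta_\ell .
\end{equation}

For the other term, define a word $E^S$ indexed by $n\in B$. Its letter at $n$
is $R(X^S)[n]$ if $X^S$ has a miss at $n$ or if $B$ is not inside stage $\ell$.
Otherwise it is a blank. The expected fraction of nonblank letters is
$\delta'_\ell=\delta_\ell+o(1)$ as $\ell\to\infty$. The binary entropy of $x$
is at most $2\sqrt x$, so subadditivity and concavity give
\[
H(E^S)\le m\Big(2\sqrt{\delta'_\ell}+\delta'_\ell\log(q+1)\Big).
\]
The pair $(U,G[B])$ determines $X^S[B]$ and $W[B]$. From these, $E^S$ and the
boundary data of $X^S$, we recover $R(X^S)[B]$ from left to right: read the
decision from $E^S$, or from the table if $E^S$ is blank, and update the table.
If $B$ is not inside stage $\ell$, there are no blanks, and we let the boundary
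data be a constant. By Lemma \ref{lem:cube}, the $k$ recovered words determine
$V$. Thus
\begin{equation}\label{eq:second}
H(V\mid U,G[B])\le k\log\Theta_\ell
 +km\Big(2\sqrt{\delta'_\ell}+\delta'_\ell\log(q+1)\Big).
\end{equation}
Insert \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:split}, divide by
$m\log(q+1)$, and let $\ell\to\infty$. Since $\delta\le\sqrt\delta$ and
$3/\log3<2$, we obtain $\rho\le3k\sqrt\delta$. Lemma \ref{lem:source} completes
the proof.
\end{proof}

\subsection{Upper bounding advantage using dimension}

Small relative dimension does not by itself prevent a rule from guessing well.
A rule that guesses every digit of $X$ correctly has $R(X)=X$, and
$\DimFS^X(X)=0$. The next lemma uses the degree bound again, to show that the
decisions reveal little about the next digit of any input.

\begin{lemma}\label{lem:causal}
Suppose that $\DimFS^{X,W}(R(X))\le\rho$ for almost every $X$. Then for every
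$X$, with $C=R(X)$, every limit law of $(X,C,W)$ satisfies
\[
H(X_0\mid X_{<0},C_{\le0},W_\Z)\ge h(X\mid W)-k\rho\log(q+1).
\]
\end{lemma}
\begin{proof}
Fix $X$ and put $\eta=\rho\log(q+1)$. Let $G$ be a uniformly random sequence
over $\Sigma^{d+1}$, and let $X^S=X+G^S$ and $C^S=R(X^S)$. Each $X^S$ is
uniformly distributed. Almost surely, the following hold in every limit law of
$(X,G,(C^S)_S,W)$.
\begin{enumerate}
\item $h(C^S\mid X^S,W)\le\eta$ for each $S$.
\item $X^S_0$ is uniform and independent of $(X^S_{<0},C^S_{\le0},W_\Z)$ for
each $S$.
\item $G_0$ is uniform and independent of $(G_{<0},X_\Z,W_\Z)$.
\end{enumerate}
Statement 1 follows from the hypothesis and Lemma \ref{lem:limit}. Statements 2
and 3 follow from the martingale strong law, applied to each finite window as
in Lemma \ref{lem:source}. Here we use that $X$ and $W$ are fixed and that
$C^S[n]$ is a function of $X^S[:n]$. Fix such a $G$, and extend the given limit
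law to the larger tuple.

By statements 2 and 1,
\[
H(C^S_0\mid X^S_{<0},C^S_{<0},W_\Z)+\log q=h(X^S,C^S\mid W)\le\log q+\eta .
\]
Let $\mathcal P$ be the $\sigma$-field generated by $W_\Z$ and all coordinates
at negative times, and let $\mathcal Q$ be generated by $\mathcal P$ and
$(C^S_0)_S$. The last display implies $H((C^S_0)_S\mid\mathcal P)\le k\eta$. By
statement 3,
\begin{align*}
h(X\mid W)+(d+1)\log q=h(X,G\mid W)&\le h\big(X,G,(C^S)_S\mid W\big)\\
&=H\big((C^S_0)_S\mid\mathcal P\big)+H(X_0,G_0\mid\mathcal Q)\\
&\le k\eta+H(X_0\mid\mathcal Q)+(d+1)\log q .
\end{align*}
By Lemma \ref{lem:cube}, $(X_{<0},C_{\le0},W_\Z)$ is $\mathcal Q$-measurable,
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:sufficiency}
Under the hypothesis of Lemma \ref{lem:causal}, every $X$ normal relative to
$W$ satisfies $\adv(R,X)\le\sqrt{k\rho\log(q+1)}$. If $\rho=0$, then $R$ is
unbiased on $X$.
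\end{lemma}
\begin{proof}
In every limit law of $(X,C,W)$ we have $h(X\mid W)=\log q$. By Lemma
\ref{lem:causal} and Pinsker's inequality, the conditional law of $X_0$ given
$(X_{<0},C_{\le0})$ has expected total variation distance at most
$\sqrt{k\rho\log(q+1)}$ from the uniform law. This bounds
$|\E\,\varphi_{C_0}(X_0)|$ in every limit law, and hence the advantage.

Let $\rho=0$, so that $X_0$ is uniform and independent of $(X_{<0},C_{\le0})$.
Fix a word $v$ of length $j$, a digit $b$ and an integer $L$. Let $f(n)=1$ if
$n$ is selected, the interval $[n-L,n)$ contains at least $j$ selected
positions, and the last $j$ of them output $v$. Otherwise let $f(n)=0$. This is
a function of $X[n-L:n]$ and $C[n-L:n+1]$, so
\[
\sum_{n<N}f(n)\big(\mathbf 1[X[n]-C[n]=b]-1/q\big)=o(N).
\]
An interval of length $L$ contains at most $j$ selected positions $n$ with
fewer than $j$ selected positions in $[n-L,n)$. Hence the number of occurrences
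of $vb$ in $y_N$ is $1/q$ times that of $v$, up to an error $O(jN/L)+o(N)$. Let
$L\to\infty$ and use induction on $j$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $R$ be a rule of degree at most $d$ over $\Z/q\Z$, and let $W$ be any
oracle. The following are equivalent.
\begin{enumerate}
\item $R$ is unbiased on every sequence normal relative to $W$.
\item $R$ has advantage zero on every sequence normal relative to $W$.
\item $\DimFS^{X,W}(R(X))=0$ for every $X\in\Sigma^\infty$.
\item $\DimFS^{X,W}(R(X))=0$ for almost every $X\in\Sigma^\infty$.
\end{enumerate}
More precisely, let $\alpha$ be the supremum of $\adv(R,X)$ over the sequences
normal relative to $W$. Let $\rho$ and $\rho_0$ be the supremum and the
essential supremum of $\DimFS^{X,W}(R(X))$ over $\Sigma^\infty$. Then, with
$k=2^{d+1}-1$,
\[
\frac{\rho^2}{36qk^3}\le\alpha\le\sqrt{k\rho_0\log(q+1)} .
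\]
In particular, if $R$ selects a set of positive lower density on every normal
sequence, then $R$ preserves normality if and only if $\DimFS^X(R(X))=0$ for
almost every $X$.
\end{theorem}
\begin{proof}
The implications $1\Rightarrow2$ and $3\Rightarrow4$ are immediate. Lemma
\ref{lem:necessity} gives the lower bound and $2\Rightarrow3$. Lemma
\ref{lem:sufficiency} gives the upper bound and $4\Rightarrow1$. For the last
statement take $W$ constant.
\end{proof}

When $d=0$ and $W$ is constant, the decision sequence $C$ does not depend on
the input, and condition 3 says that $\DimFS(C)=0$. By Lemma \ref{lem:limit},
this means that all limit laws of $C$ have entropy zero, which is the usual
definition of a deterministic sequence. Values in $\{0,\bot\}$ give the
Kamae--Weiss theorem, and values in $\Sigma$ give Rauzy's theorem for addition
without carries.

\section{Preservation of dimension and of relative normality}

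Wall also proved that multiplication by a nonzero rational preserves normality.
Doty, Lutz and Nandakumar \cite{DLN} showed later that it preserves
finite-state dimension. For triangular maps of bounded degree, a statement of
the second kind always follows from one of the first.

\begin{corollary}\label{cor:maps}
Let $\Phi(X)[n]=X[n]-P_n(X[:n])$, where the $P_n$ are polynomials of bounded
degree over $\Z/q\Z$. The following are equivalent.
\begin{enumerate}
\item The digit $0$ has frequency $1/q$ in $\Phi(X)$ for every normal $X$.
\item $\Phi(X)$ is normal for every normal $X$.
\item $\DimFS^X(\Phi(X))=0$ for every $X$, or equivalently for almost every $X$.
\item $\dimFS(\Phi(X))=\dimFS(X)$ and $\DimFS(\Phi(X))=\DimFS(X)$ for every $X$.
\end{enumerate}
When they hold, $\Phi(X)$ is normal if and only if $X$ is normal.
\end{corollary}
\begin{proof}
The $P_n$ form a rule $R$ that never skips. Put $C=R(X)$ and $Y=\Phi(X)=X-C$.
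Given $X$, each of $C$ and $Y$ is a letterwise function of the other. So
statements 1, 2 and 3 are equivalent by Theorem \ref{thm:main}. Clearly
$4\Rightarrow2$.

Assume statement 3. In every limit law of $(X,C,Y)$ we have
$h(Y)\le h(X)+h(Y\mid X)=h(X)$. By Lemma \ref{lem:causal},
\[
h(Y)\ge H(Y_0\mid X_{<0},C_{\le0})=H(X_0\mid X_{<0},C_{\le0})\ge h(X).
\]
Statement 4 now follows from Lemma \ref{lem:limit}.
\end{proof}

The relativized theorem also compares the notions of relative normality that
different oracles define.

\begin{corollary}
Let $W$ and $Z$ be sequences. Every $X\in\Sigma^\infty$ that is normal relative
to $W$ is normal relative to $Z$ if and only if $\DimFS^W(Z)=0$.
\end{corollary}
\begin{proof}
If $\DimFS^W(Z)=0$, then every limit law of $(X,W,Z)$ satisfies
\[
h(X\mid Z)\ge h(X\mid W,Z)\ge h(X\mid W)-h(Z\mid W)=h(X\mid W),
\]
and Lemma \ref{lem:limit} applies. Conversely, for a letter $a$, consider the
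rule of degree zero that guesses $0$ when $Z[n]=a$ and skips otherwise. By
Theorem \ref{thm:main} it has advantage zero on all sequences normal relative
to $Z$, hence on all sequences normal relative to $W$. Condition 3 of that
theorem, with $X=0^\infty$, shows that the indicator of $\{n:Z[n]=a\}$ has
strong dimension zero relative to $W$. These indicators determine $Z$.
\end{proof}

\section{A converse to Agafonov's theorem}

In this section $q$ is prime, and we write $\F$ for the field $\Sigma$. A
function $P$ on words is \emph{time-invariant} if $P(0u)=P(u)$ for all $u$. It
is \emph{finite-state} if $P(u)$ is a function of the state that some
deterministic finite automaton reaches on $u$. As for rules, $P(X)$ is the
sequence $n\mapsto P(X[:n])$.

We call $P$ \emph{null} if $\DimFS^X(P(X))=0$ for every $X$. A finite-state
function is null, since a block of $P(X)$ is determined by the corresponding
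block of $X$ and one state. We shall prove the converse for time-invariant
functions of bounded degree. The first lemma passes from the entropies of
individual sequences to those of a random one.

\begin{lemma}\label{lem:types}
Let $P$ be a null function with values in $\F$, let $X$ be uniformly random,
and let $C=P(X)$. For every $\epsilon>0$ there is $L$ such that
$H(C[N:N+L]\mid X[N:N+L])<\epsilon L$ for infinitely many $N$.
\end{lemma}
\begin{proof}
By bounded convergence and Fatou's lemma, there is $\ell$ with
\[
\limsup_{N\to\infty}\ \E\,H_\ell(C[:N]\mid X[:N])\log q<\epsilon/2 .
\]
Let $L$ be a multiple of $\ell$ and let $B$ be an aligned $L$-block. The
empirical joint law $\pi$ of the $\ell$-blocks of $(C[B],X[B])$ takes at most
$(L+1)^{c}$ values, with $c$ independent of $L$. Given $\pi$ and $X[B]$, the
product of the conditional laws of $\pi$ is a probability distribution on words
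of length $L$. It gives $C[B]$ the probability $q^{-LH_\ell(C[B]\mid X[B])}$.
By Gibbs' inequality,
\[
H(C[B]\mid X[B])\le c\log(L+1)+L\log q\cdot\E\,H_\ell(C[B]\mid X[B]).
\]
Choose $L$ with $c\log(L+1)<\epsilon L/2$, and average over the aligned blocks
$B$ in a long prefix. By concavity, the average of $H_\ell(C[B]\mid X[B])$ is
at most the value of $H_\ell$ on the prefix. So the averages of the left side
have upper limit less than $\epsilon L$.
\end{proof}

The \emph{generic rank} of a matrix of polynomials is its rank over the field
of rational functions. Comparisons like the next one are familiar from the
study of tensor ranks; see \cite{KMZ} for related results.

\begin{lemma}\label{lem:rank}
Let $M$ be a matrix of polynomials over $\F$ in $e$ groups of variables, linear
in each group, with generic rank $r$. If the variables take independent uniform
values in $\F$, the expected rank of $M$ is at least $2^{-e}r$.
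\end{lemma}
\begin{proof}
We substitute one group at a time, working over the field of rational functions
in the remaining groups. It suffices to show that one substitution retains half
of the rank in expectation. Take an $r\times r$ submatrix with determinant
$\Delta\ne0$. In the substituted variables, $\Delta$ has degree at most $r$. If
the submatrix has rank $r-j$ at a point, then after row operations not
involving these variables, $j$ of its rows vanish there. So $\Delta$ vanishes
there with multiplicity at least $j$. By the multiplicity Schwartz--Zippel
lemma \cite{DKSS}, a nonzero polynomial of degree at most $r$ over any field
containing $\F$ has average multiplicity at most $r/q$ on the points with
coordinates in $\F$. Since $r/q\le r/2$, we are done.
\end{proof}

A word of length $n$ over the alphabet $\F^d$ consists of $d$ \emph{tracks} in
$\F^n$. A function $T:(\F^d)^*\to\F$ is \emph{multilinear} if, on the words of
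each length, it is linear in each track.

\begin{lemma}\label{lem:multilinear}
Let $d\ge1$. Every null, time-invariant, multilinear function
$T:(\F^d)^*\to\F$ is finite-state.
\end{lemma}
\begin{proof}
Let $z[0],z[1],\dots$ be $d$-tuples of indeterminates, and let $T_n=T(z[:n])$
be the multilinear polynomial representing $T$ on words of length $n$. Let
$\sigma$ be the substitution $z[0]\mapsto0$, $z[i+1]\mapsto z[i]$. Time
invariance says that $\sigma T_{n+1}=T_n$. For a given $N$, we write $u$ for
the variables in $z[:N]$ and $w$ for all the later ones.

\medskip\noindent\emph{Step 1: the past acts with small rank.}
Let $M_i(N,L)$ be the $L\times N$ matrix of the coefficients, in
$T_N,\dots,T_{N+L-1}$, of the variables in track $i$ of $u$. Its entries are
multilinear in the other $d-1$ tracks. Deleting the first column of
$M_i(N+1,L)$ and applying $\sigma$ gives $M_i(N,L)$. So the generic rank is
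nondecreasing in $N$, and reaches a final value $r_i(L)\le L$.

Let $X$ be uniformly random. Given all of $X$ except the first $N$ digits of
track $i$, the word $T(X)[N:N+L]$ is uniform on a coset of the image of
$M_i(N,L)$. By Lemma \ref{lem:rank}, for all large $N$ and all $i$,
\[
H\big(T(X)[N:N+L]\mid X[N:N+L]\big)\ge2^{1-d}\,r_i(L).
\]
Lemma \ref{lem:types}, with $\epsilon=2^{1-d}/d$, gives a length $L_0$ with
$\sum_i r_i(L_0)<L_0$.

\medskip\noindent\emph{Step 2: successive values are algebraically dependent.}
Let $\tau(N,L)$ be the transcendence degree of $T_N,\dots,T_{N+L-1}$ over
$\F(w)$. We claim that $\tau(N,L)\le\sum_i r_i(L)$.

Let $\Omega$ be an algebraic closure of $\F(w)$. These $L$ polynomials define a
map $\Psi:(\Omega^N)^d\to\Omega^L$, and the closure of its image has dimension
$\tau(N,L)$. When all tracks other than the $i$th are fixed, $\Psi$ is an
affine map of rank at most $r_i(L)$. Fix a point $a=(a_1,\dots,a_d)$, and let
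\[
V_i=\{(x_1,\dots,x_i):\Psi(x_1,\dots,x_i,a_{i+1},\dots,a_d)=\Psi(a)\},
\]
so that $V_0$ is a point. Above each point of $V_{i-1}$, the variety $V_i$
contains an affine space of dimension at least $N-r_i(L)$. Hence every nonempty
fibre of $\Psi$ has dimension at least $dN-\sum_ir_i(L)$. A general fibre has
dimension $dN-\tau(N,L)$, which proves the claim.

\medskip\noindent\emph{Step 3: the past matters through boundedly many
parameters.}
Applying $\sigma$ to an algebraic relation shows that
$\tau(N,L)\le\tau(N+1,L)$. Let $\tau(L)$ be the final value. It is
nondecreasing in $L$, with $\tau(0)=0$ and $\tau(L_0)<L_0$. So
$\tau(j+1)=\tau(j)$ for some $j$. Thus for all $N$ beyond some $N^*$, the
polynomial $T_{N+j}$ is algebraic over $\F(w,T_N,\dots,T_{N+j-1})$. Applying
this at $N,N+1,\dots$ shows that every $T_n$ with $n\ge N$ is algebraic over
that field.

Fix $N\ge N^*$. As polynomials in $w$, the elements $T_N,\dots,T_{N+j-1}$ have
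at most $\kappa=j(j+1)^d$ nonzero coefficients in all. Let $K\subseteq\F(u)$ be
the field that these generate. For $n\ge N$, the polynomial $T_n$ is algebraic
over $K(w)$, so $Q(w,T_n)=0$ for some nonzero $Q\in K[w][Y]$.

Give the finitely many variables of $w$ that occur in $Q$ or $T_n$ values $a$
in an algebraic closure $\overline\F$. Whenever $Q(a,Y)\ne0$, the element
$T_n(u,a)\in\overline\F[u]$ is algebraic over $K$. Since $\overline\F$ is
infinite, no nonzero polynomial vanishes at all such points $a$. By
interpolation, each coefficient of $T_n$, as a polynomial in $w$, is an
$\overline\F$-linear combination of these elements. So all those coefficients
are algebraic over $K$.

For a word $v$ over $\F^d$, let $f_{N,v}\in\F[u]$ be the result of substituting
$v$ for $z[N:N+|v|]$ in $T_{N+|v|}$. Let $A_N$ be the $\F$-algebra generated by
all the $f_{N,v}$. We have shown that, for $N\ge N^*$, its elements are
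algebraic over $K$. Its transcendence degree is therefore at most $\kappa$,
which does not depend on $N$.

\medskip\noindent\emph{Step 4: finitely many states.}
We have $\sigma f_{N+1,v}=f_{N,v}$, so $\sigma$ maps $A_{N+1}$ onto $A_N$. The
transcendence degrees are thus nondecreasing, and constant from some $N'$ on.

For $N\ge N'$ this surjection is injective. Indeed, a transcendence basis of
$A_N$ lifts to a transcendence basis of $A_{N+1}$. A nonzero element of the
kernel would satisfy an equation whose coefficients are polynomials in the
lifted basis, with nonzero constant term. That term would be mapped to zero,
which is impossible.

So $f_{N',v}$ determines $f_{N,v}$ for every $N$, and hence determines the
function $x\mapsto T(xv)$ on all words $x$. There are finitely many
possibilities for $f_{N',v}$, a polynomial over $\F$ of degree at most $d$ in
$dN'$ variables. The matrix $(T(xv))_{x,v}$ therefore has finitely many
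distinct columns, and so finitely many distinct rows. By the Myhill--Nerode
theorem, $T$ is finite-state.
\end{proof}

\begin{lemma}\label{lem:polynomial}
Let $P:\F^*\to\F$ be null, time-invariant, and of degree at most $d$ on the
words of each length. Then $P$ is finite-state.
\end{lemma}
\begin{proof}
We use induction on $d$. If $d=0$, then $P$ is constant. For $d\ge1$ and words
$x^1,\dots,x^d$ of equal length, put
\[
T(x^1,\dots,x^d)=\sum_{J\subseteq\{1,\dots,d\}}(-1)^{d-|J|}
 P\Big(\sum_{i\in J}x^i\Big).
\]
This difference of order $d$ is additive in each track, hence multilinear
because $\F$ is a prime field. It is time-invariant and null because $P$ is. By
Lemma \ref{lem:multilinear} it is finite-state.

On words of length $n$, write $P(x)=\sum_e c(e)\prod_i x[i]^{e[i]}$, where $e$
ranges over $[q]^n$. Let $c'(e)=c(e)$ if $\sum_ie[i]=d$, and $c'(e)=0$
otherwise. Let $P'$ be the function with coefficients $c'$. Time invariance of
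$P$ means that $c(0e)=c(e)$, so $P'$ is time-invariant.

Suppose $\sum_ie[i]=d$. List each position $i$ exactly $e[i]$ times, in
increasing order, and let $x^1,\dots,x^d$ be the unit vectors at the listed
positions. Then
\[
T(x^1,\dots,x^d)=c(e)\prod_i e[i]!\,,
\]
and the product is invertible in $\F$. A finite automaton reading $e$ can keep
the sum of the digits (capped at $d+1$), the product of their factorials, and
the state of an automaton for $T$ on these tracks. So $c'$ is finite-state.
Using the transition matrices of its automaton, we can write
$c'(e)=\xi M_{e[0]}\cdots M_{e[n-1]}\zeta$ for a row vector $\xi$ and a column
vector $\zeta$ over $\F$. Then
\[
P'(x)=\xi\prod_{i=0}^{n-1}\Big(\sum_{s\in[q]}x[i]^sM_s\Big)\zeta ,
\]
so $P'$ is finite-state, with the partial products as states. Now $P-P'$ is
null, time-invariant and of degree at most $d-1$. It is finite-state by
induction, and so is $P$.
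\end{proof}

\begin{theorem}\label{thm:agafonov}
Let $q$ be prime, and let $R$ be a time-invariant rule of bounded degree. The
following are equivalent.
\begin{enumerate}
\item $R$ preserves normality.
\item $R$ has advantage zero on every normal sequence.
\item $R$ is finite-state.
\end{enumerate}
\end{theorem}
\begin{proof}
We noted $1\Rightarrow2$ in Section 3. If statement 2 holds, both coordinates
of $R$ are null by Theorem \ref{thm:main}, and hence finite-state by Lemma
\ref{lem:polynomial}.

The implication $3\Rightarrow1$ is Agafonov's theorem when the guesses are all
$0$. In general, a finite-state $R$ is null, so it is unbiased on every normal
$X$ by Theorem \ref{thm:main}. Treating the states one at a time, construct a
word that, from any state, takes the automaton into a closed strongly connected
component and through all the states of that component. This word occurs in $X$
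with positive frequency. So the set of selected positions is finite or has
positive lower density, and the output is finite or normal.
\end{proof}

For example, let $A\subseteq\N$, and select the $(n+1)$st base-$q$ digit of
$x\in[0,1)$ when $\lfloor q^nx\rfloor\in A$. If $q$ is prime and the indicator
of $A$ has bounded degree in the base-$q$ digits, this selection preserves
normality exactly when $A$ is $q$-automatic.

Over the reals, the multipliers that preserve normality are exactly the nonzero
rationals. See Manai \cite{Manai}, who attributes the argument to Dayan,
Ganguly and Weiss. The case of degree one gives the analogue for power series,
identified with their sequences of coefficients.

\begin{corollary}
Let $q$ be prime and $\gamma,\beta\in\F[[t]]$, with $\gamma\ne0$. The map
$X\mapsto\gamma X+\beta$ takes normal sequences to normal sequences if and only
if $\gamma$ is rational and $\DimFS(\beta)=0$.
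\end{corollary}
\begin{proof}
After a shift and a scaling of the output, we may assume $\gamma[0]=1$. Then
the map is $X\mapsto X+P(X)+\beta$, where
$P(x)=\sum_{i=1}^{|x|}\gamma[i]\,x[|x|-i]$ is linear and time-invariant. By
Corollary \ref{cor:maps}, it preserves normality if and only if
$\DimFS^X(P(X)+\beta)=0$ for all $X$. Taking $X=0$, we see that this holds if
and only if $\DimFS(\beta)=0$ and $P$ is null.

If $P$ is null, it is finite-state by Lemma \ref{lem:polynomial}. Then
$\gamma[i]=P(10^{i-1})$ is eventually periodic, so $\gamma$ is rational.
Conversely, a rational $\gamma$ has eventually periodic coefficients, and then
$P$ is finite-state.
\end{proof}

\section{Relation to rules of unbounded degree}

The degree bound was used in both directions of Theorem \ref{thm:main}. Neither
use can be avoided.

\begin{theorem}\label{thm:sharp}
Let $q=2$, and let $d:\N\to\N$ be nondecreasing and unbounded. There are rules
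$R_1$ and $R_2$ that never skip, have degree at most $d(n)$ on words of length
$n$, and satisfy the following.
\begin{enumerate}
\item $\DimFS^X(R_1(X))=0$ for every $X$, but the output of $R_1$ on some
normal sequence is $0^\infty$.
\item $R_2$ preserves normality, but $\DimFS^X(R_2(X))>0$ for almost every $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a normal sequence $Z$. Cut $\N$ into consecutive rounds $j=1,2,\dots$,
where round $j$ consists of $m_j$ blocks of length
$m_j=\lfloor\min\{j^{1/8},\sqrt{d(j-1)+1}\}\rfloor$. In each round, both rules
guess $Z[n]$ until a stopping event occurs in that round, and guess $0$ for the
rest of it. A decision in round $j$ then depends on fewer than $m_j^2$ digits,
which gives the degree bound.

The rule $R_1$ stops at its first wrong guess. Its output on $Z$ is $0^\infty$.
For any $X$ and $\ell$, outside a set of density zero, each aligned
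$\ell$-block of $R_1(X)$ is either $0^\ell$ or the corresponding block of $X$.
So $\DimFS^X(R_1(X))\le1/\ell$ for every $\ell$.

Call a word of length $m$ \emph{typical} if every word $v$ with
$1\le|v|\le\log m$ occurs in it $2^{-|v|}m$ times, up to an error of $m^{3/4}$.
By the bounded differences inequality, the proportion of atypical words is
$o(1/m)$. The rule $R_2$ stops when it completes a block with atypical output.

Let $X$ be normal. Each output block of $R_2$ is typical, or is the one block
of its round that causes a stop, or is a copy of a block of $X$ after a stop.
Blocks of the second kind have density zero. The union of the blocks of the
third kind has an indicator of strong dimension zero, because $m_j\to\infty$.
By Theorem \ref{thm:main} in degree zero, the word counts of $X$ on that union
are correct up to $o(N)$. Occurrences that cross block boundaries contribute
$o(N)$. Hence the output is normal.

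For uniformly random $X$, the rounds have stops independently, with
probabilities tending to zero. By Kolmogorov's strong law, the rounds with a
stop almost surely cover a set of density zero, and outside that set
$R_2(X)=Z$. Also, almost surely $X$ and $Z$ are independent in every limit law.
Then $h(R_2(X)\mid X)=h(Z)=1$, and Lemma \ref{lem:limit} completes the proof.
\end{proof}

All our rules read their input in order. It remains open whether relative
dimension also characterizes preservation of normality for the
measure-preserving polynomial maps of bounded degree that are not triangular,
after a suitable alignment of the output with the input.

\end{document}
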